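# Nearly Exponential Exploration Time in Monte Carlo Tree Search with k-d Tree Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

Volume-MCTS weights each node of a search tree by the volume of its cell in a partition of the state space. Its exploration guarantee is stated for Voronoi cells, but the algorithm uses the cells of a k-d tree. We ask whether this substitution matters, and find that it can cost a nearly exponential factor. In an empty $L\times L$ room, Voronoi volumes reach every unit square in $O(L^3)$ steps. With a k-d tree that alternates or randomizes its axes, the search collapses onto the diagonal and needs $\exp(L^{1+o(1)})$ steps to leave it. We also show that no k-d splitting rule inherits the Voronoi guarantee, and that splitting along the Z-order curve restores it.

## 1. Introduction

Schramm and Boularias (2024) derived the Voronoi bias of sampling-based motion planning from a state occupancy regularizer. Their derivation works for any partition that assigns one cell to each node. They use this freedom to run their algorithm, Volume-MCTS, on k-d cells, whose volumes are easy to compute, and to analyze it on Voronoi cells. They regard the difference as an artifact of the analysis.

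The partition is part of a feedback loop, however: cells determine where nodes appear, and nodes determine how cells are cut. As a k-d search moves, it slices unexplored space into long strips. A node that advances along a strip tends also to cut it lengthwise, so the next advance gains less volume. We show that this feedback can erase the exploration bias.

We make three contributions. **(1)** We determine the exploration time for two standard k-d rules in an empty room. The search approaches the opposite corner in $O(L)$ steps, but needs $\exp(L^{1+o(1)})$ steps to approach either of the other two. **(2)** We prove that no k-d rule has an exploration bound in terms of controllability, even at horizon two. **(3)** We give a partition with exact volumes and one split per insertion that satisfies the same bound as Voronoi cells.

## 2. Definitions

Let $S$ be a bounded state space. Each node $n$ *owns* a cell containing its state, and these cells partition $S$. We write $|C|$ for the measure of a cell and $\operatorname{Vol}(C)=|C|/|S|$. For a vector $z$, $|z|$ is the maximum norm.

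**Node expansion:** At each step, Volume-MCTS selects node $n$ with probability

$$\frac{\lambda \operatorname{Vol}(n)}{\alpha-\mathcal V(n)}, \tag{1}$$

where $\mathcal V$ is a value estimate, $\lambda$ is the regularization coefficient, and $\alpha>\max\mathcal V$ normalizes. It then samples an action and inserts the resulting state, unless that state is outside $S$ or already present. The cell in which a new node lands is *hit*.

When $\mathcal V$ is constant, (1) equals $\operatorname{Vol}(n)$. We call this *reward-free search*. It describes a search with zero initial values up to the moment it first finds a sparse reward.

**Splitting rules:** A *k-d rule* divides a hit cell by an axis-parallel cut that separates its owner from the new node. A *standard rule* cuts midway between the two nodes, along an axis assigned when the cell was created. The axes either alternate with depth or are independent and uniform.

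**The empty room:** Let $S=[0,L]^2$, with $L$ an integer and the root at $(0,0)$. Action $\xi$ takes $z$ to $z+\xi$. Actions are drawn from a fixed density $\phi$. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$.

**Definition 1. Regular density.** The density $\phi$ is regular if, for some $b\ge1$:

- **(R1)** $\phi(\xi_1,\xi_2)=\phi(\xi_2,\xi_1)$, and $\phi\ge 1/b$ on $[-5,5]^2$;
- **(R2)** $\phi(\xi)\le b e^{-|\xi|/b}$;
- **(R3)** for $0<\eta<1/3$, the function $\log(\phi+\eta)$ is Lipschitz with constant $b\log^b(1/\eta)$.

Examples are the unit Gaussian, the Laplace density, and the compactly supported bump proportional to $\exp(-1/(100-\|\xi\|_2^2))$ on $\|\xi\|_2<10$.

**Definition 2. Controllability with margin.** A trajectory $s_0,\dots,s_H$ from the root is $(\delta,p)$-controllable if, from every state within Euclidean distance $\delta$ of $s_i$, a sampled action lands within $\delta/2$ of $s_{i+1}$ with probability at least $p$.

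## 3. Background

### 3.1 Volume-MCTS

Schramm and Boularias (2024) give an exploration bound that is quadratic in the horizon. It rests on a lemma of Kleinbort et al. (2019): once a node lies well inside a ball, the nodes in that ball keep a fixed amount of Voronoi volume forever. Definition 2 makes the margin required by this lemma explicit. We know of no earlier analysis of the k-d version.

### 3.2 Sampling-based Motion Planning

Anand and Devroye (2020) show that Rapidly-exploring Random Trees (RRT) with steering and unit steps cover our room in expected time $\Theta(L^2\log L)$. Kunz and Stilman (2014) show that a particular choice of extension step makes RRT incomplete. The failure studied here comes from node selection instead.

Li et al. (2016) study the slow convergence of uniform node selection. Uniform selection produces a random recursive tree, whose height is logarithmic (Devroye, 1987; Pittel, 1994). The last step of our lower bound adapts the usual exponential-moment argument for such trees.

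Several planners guide their search with subdivisions or grids (Ladd and Kavraki, 2005; Şucan and Kavraki, 2012). Moncton and Frew (2026) guarantee a selection probability for each occupied cell of a fixed grid. Section 5 gives such a guarantee at every dyadic resolution at once.

### 3.3 Partition Trees

Alternating axes go back to Bentley (1975). Bazzani and Dasgupta (2026) show that k-d nearest neighbor search fails in high dimension. Bettinger et al. (2026) show that splits chosen without regard to cell shape produce elongated cells in regression. Both concern independent data. Our effect appears in dimension two, and arises because the partition generates its own data.

The Z-order is due to Morton (1966), and cells that are intervals of this order appear in the UB-tree (Bayer, 1997).

## 4. Exploration with k-d Volumes

### 4.1 Standard Rules in an Empty Room

**Theorem 1.** *Fix a regular density, a standard rule, and $0<\varepsilon<1/2$. There is a constant $\kappa$ such that reward-free search in the empty room satisfies the following w.h.p.*

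*(a) After $\kappa L$ steps, some node is within $\varepsilon L$ of $(L,L)$.*

*(b) Every node $(x,y)$ created in the first $\exp(L/\log^\kappa L)$ steps has $|x-y|\le\varepsilon L$.*

*(c) After $\exp(\kappa L\log L)$ steps, every unit square contains a node.*

**Proof**: The full argument is in Appendix A. The cell containing $(L,L)$ retreats along the diagonal at constant speed and leaves thin strips behind (Lemma 1).

The main difficulty is to show that these strips cannot stay large. If many remain untouched, they supply volume to a population of nodes that grows exponentially until it hits them (Lemma 2). Hits cut strips lengthwise, so a node born away from the diagonal at time $t$ receives expected volume at most $\operatorname{polylog}(L)/t$ (Lemma 3).

This is essentially the weight that uniform node selection would give it. The search therefore advances only $\operatorname{polylog}(L)\log N$ further from the diagonal in $N$ steps.

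**Relation to RRT**: With the same actions, Voronoi volumes reach every unit square in $O(L^3)$ steps (Corollary 1). Under a standard k-d rule, a goal occupying 99% of the room can go unfound for nearly exponential time.

### 4.2 Arbitrary Rules

A rule that adapts to the data might do better in the room. It still cannot recover the general guarantee.

**Proposition 1.** *For every $N$ there is a planar system with a $(0.1,0.01)$-controllable trajectory $s_0,s_1,s_2$ such that, under every k-d rule, reward-free search has probability at least $0.9$ of placing no node within $0.1$ of $s_2$ in $N$ steps. The dynamics are Lipschitz, uniformly in $N$.*

**Proof**: Let $S=[0,1]\times[-1,1]$, with root $(0,0)$ and actions uniform on $[-1,1]$. Put $\eta=1/(100N)$ and

$$\mathcal T((x,y),a)=\big(\psi(x)g(a),\ \eta\operatorname{sign}(a)(|a|-0.02)_+\big).$$

Here $g=1$ for $|a|\le0.01$ and $g=0$ for $|a|\ge0.02$. Also $\psi=1/2$ on $[0,0.1]$ and $\psi=1$ on $[0.4,1]$. Both are interpolated linearly. The trajectory $(0,0),(1/2,0),(1,0)$ has the stated controllability.

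With probability $0.98\cdot0.49/0.51>0.94$, actions of both signs occur before any action with $|a|\le0.02$. Until then all nodes have $x=0$, so every rule must cut horizontally. The root's cell is then a full-width strip of volume at most $\eta$.

Every later node with $x>0$ has $y=0$, so its cell lies in this strip. Reaching $x>1/2$ requires selecting such a node, which happens within $N$ steps with probability at most $N\eta=0.01$. ∎

## 5. Z-order Volume-MCTS Algorithm

The repair is to allow cells that are not rectangles. Let $S=[0,1)^d$. The *key* of a state is the number in $[0,1)$ obtained by interleaving the binary digits of its coordinates. This map is injective and measure preserving, and each dyadic cube is the preimage of a dyadic interval. We take cells to be intervals of keys, starting from $[0,1)$.

> **Algorithm 1: Z-order insertion**
> 1. Find the cell $[c_1,c_2)$ containing the new key.
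> 2. Let $z<z'$ be the keys of its owner and the new node, in sorted order.
> 3. Let $c$ be the dyadic rational of least denominator in $(z,z']$.
> 4. Assign $[c_1,c)$ to $z$ and $[c,c_2)$ to $z'$.

Volumes are interval lengths. As with a k-d tree, an insertion changes the volume of only one existing node. A balanced search tree finds that node in $O(\log N)$ key comparisons.

**Proposition 2.** *Under Algorithm 1, every dyadic cube that contains a node is owned entirely by the nodes it contains.*

**Proof**: Let $J$ be the corresponding dyadic interval. We show by induction that every cell meeting $J$ either contains $J$ or has its owner in $J$.

Suppose the cut $c$ is interior to $J$. The endpoints of $J$ have smaller denominators than $c$, so they lie outside $(z,z']$. Hence both owners lie in $J$. Otherwise, the old cell's intersection with $J$ passes intact to one piece, which inherits the property.

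Finally, if $J$ contains a node, then a cell containing $J$ is owned by that node. ∎

### 5.1 Guarantees

Proposition 2 replaces the Voronoi lemma in the ball-chaining argument of Kleinbort et al. (2019) and Schramm and Boularias (2024).

**Theorem 2.** *Use Z-order or Voronoi cells on $[0,1)^d$. Suppose that $0\le\mathcal V\le V_{\max}$ and $\lambda\ge V_{\max}/\sqrt N$ during the first $N$ steps. Let $s_0,\dots,s_H$ be $(\delta,p)$-controllable with $\delta\le1$, and suppose*

$$m:=\frac p2\left(\frac{\delta}{4\sqrt d}\right)^d\sqrt N\ \ge\ 2H.$$

*Then, with probability at least $1-e^{-m/8}$, some node is within $\delta/2$ of $s_H$ after $N$ steps.*

**Proof**: Normalization in (1) gives $\alpha\le V_{\max}+\lambda$. Hence node $n$ is selected with probability at least $\operatorname{Vol}(n)/(2\sqrt N)$.

Once a node lies within $\delta/2$ of $s_i$, the nodes within $\delta$ of $s_i$ own volume at least $(\delta/(4\sqrt d))^d$. For Z-order cells, apply Proposition 2 to the dyadic cube around that node with diameter in $(\delta/4,\delta/2]$. For Voronoi cells, the triangle inequality shows that these nodes own every point within $\delta/4$ of $s_i$.

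Each step therefore advances along the trajectory with conditional probability at least $m/N$. A Chernoff bound finishes the proof. ∎

**Corollary 1.** *With Z-order or Voronoi cells and a regular density, reward-free search reaches every unit square of the empty room in $O(L^3)$ steps w.h.p.*

**Proof**: If a unit square contains a node, the nodes within distance $2$ of the square own area at least $1/4$. By (R1), each step then reaches a given adjacent square with probability $\Omega(L^{-2})$. Every square is at most $2L$ such moves from the root. Apply Chernoff and union bounds. ∎

## 6. Conclusion

Partitions that are interchangeable in the occupancy objective can differ almost exponentially in exploration time. A sufficient condition for efficient exploration is that the nodes in a reached region keep a fixed share of its volume. Voronoi and Z-order cells have this property, and no k-d rule does.

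Theorem 1 does not cover discontinuous action densities, or adaptive rules such as splitting the coordinate of widest spread. Their exploration times in the room remain open. Schramm and Boularias do not specify a splitting rule in their paper, so we draw no conclusion about their reported experiments.

## Appendix A. Proof of Theorem 1

### A.1 Background review

Throughout, $L$ is large. Constants $c>0$ and $O(\cdot)$ may depend on $\phi$ and $\varepsilon$. A *polylogarithmic* quantity is at most a fixed power of $\log L$. Unit squares belong to the integer grid.

Put $r=\lceil\log^2L\rceil$ and $R=10r^2$. A cell is *thin* if its shorter side is at most $R$. A thin cell has volume at most $R/L$.

Let $z_C$ be the position of the owner of $C$. The state proposed at step $t+1$ has conditional density

$$\rho_t(z)=\sum_C\operatorname{Vol}(C)\,\phi(z-z_C).$$

Since $\rho_t+\eta$ is a mixture of translates of $\phi+\eta$, property (R3) also holds for $\rho_t$.

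We use three standard facts.

**(F1)** Let $X$ be a finite sum of adapted increments in $[0,\mu]$, and let $Y$ be the sum of their conditional means. With probability at least $1-2e^{-L^2}$,

$$Y/2-L^2\mu\le X\le 2Y+L^2\mu.$$

This follows from the exponential supermartingales given by $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.

**(F2)** If $V_k$ are the partial sums of positive numbers $v_k$, then

$$\sum_{k:\ a\le V_k\le a'}v_k/V_k\le1+\log(a'/a).$$

**(F3)** Suppose a power of a Markov kernel dominates a fixed nonzero measure from every state. Then the kernel has a unique invariant law, and converges to it geometrically in total variation, uniformly in the starting state (Doeblin's theorem; Meyn and Tweedie, 2009, Chapter 16).

### A.2 The corner cell

Let $F=[f_1,L]\times[f_2,L]$ be the current cell containing $(L,L)$. Let $t_0$ be the first time that $\max(f_1,f_2)\ge(1-\varepsilon/4)L$.

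**Lemma 1.** *W.h.p., $t_0=O(L)$, and up to time $t_0$ every cell other than $F$ is thin and every node hitting $F$ has $|x-y|\le L^{2/3}$. At time $t_0$, $F\subset[(1-\varepsilon/3)L,L]^2$.*

This implies Theorem 1(a).

*Proof.* **Speed.** An *own hit* is a step in which the owner of $F$ is selected and its child lands in $F$. Before $t_0$ we have $\operatorname{Vol}(F)\ge\varepsilon^2/16$. So, with conditional probability at least $c$, the next two steps either reach $t_0$ or are own hits that cut different axes and have $1\le|\xi_1|,|\xi_2|\le2$.

Such a pair increases both $f_1$ and $f_2$ by at least $1/2$. Thus w.h.p. $t_0=O(L)$, and every $r$ consecutive steps before $t_0$ contain such a pair. By (R2), w.h.p. every action up to $t_0$ has $|\xi|\le r$.

**Thinness.** Define the *lead* of a node $(x,y)$ as $\max(x-f_1,y-f_2)$. Leads never increase. We claim that w.h.p. all leads are at most $R/2$ up to time $t_0$.

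While the claim holds, each strip cut from $F$ has width at most $R/2+r$, so all other cells are thin. Call a node *active* if its lead is at least $-r$. In $m=2Rr$ steps both coordinates of $f$ advance by at least $R$, so every active node is at most $m$ steps old.

Call a step *foreign* if it selects an active node that does not own $F$. This has conditional probability at most $(m+1)R/L$. Hence w.h.p., up to and including the first violation of the claim, there are at most $L^{0.1}$ foreign steps, and any two are more than $2m$ steps apart.

A child of an inactive node has negative lead, so only own hits and foreign steps change $F$. An own hit changes the owner's position by at most $r$, and leaves it within $r/2$ of $f$ in the coordinate that was cut. The owner's lead is therefore at most $r^2$ whenever none of the previous $r$ steps was foreign.

It follows that all leads are at most $r^2+r$ just before a foreign step, and at most $r^2+2r$ just after it. During the next $r$ steps the owner's lead is at most $2r^2+2r$. So every node is born with lead at most $2r^2+3r\le R/2$, and no violation occurs.

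**Direction.** Let $o$ be the position of the owner of $F$, and let $\omega$ consist of $o-f$ and the next axis of $F$. The far walls are at distance $\Omega(L)$ from $o$, so ignoring them changes probabilities by $o(1)$. Own hits then move $\omega$ by a Markov kernel $\Pi$ on $[0,\infty)^2\times\{1,2\}$ that does not depend on $L$.

With probability at least $1/2$, axis 2 is next either immediately or after one transition. A cut on axis 2 with $\xi\in[0,1]^2$ leaves a second offset $v\le1/2$. A following cut on axis 1 with $\xi_1\in(0,2]$ gives $F$ to the child, with offsets $(\xi_1/2,\ v+\xi_2)$. By (R1), $\Pi^2+\Pi^3$ dominates a constant multiple of the uniform law on $[0,1]^2\times\{2\}$. So (F3) applies to $\bar\Pi=(I+\Pi)/2$.

Let $g(\omega)$ be the mean increment of $o_1-o_2$ at an own hit. It is bounded by (R1) and (R2). Exchanging the two coordinates preserves $\Pi$ and negates $g$, so $g$ has mean zero under the unique invariant law. Therefore $h=\frac12\sum_{j\ge0}\bar\Pi^jg$ is bounded and satisfies $h-\Pi h=g$.

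At own hits, $o_1-o_2+h(\omega)$ has increments with mean zero and bounded variance. By Doob's inequality, their partial sums stay below $L^{0.6}$ in absolute value w.h.p. Foreign steps contribute $O(RL^{0.1})$. Hence $|f_1-f_2|=O(L^{0.6})$ up to time $t_0$. Every node hitting $F$ is within $R$ of $f$, and the remaining statements follow. ∎

### A.3 Thin cells are hit quickly

For a cell of width $\ell$ and height $h$, define

$$w(C)=\min(\ell,2R)\min(h,2R),\qquad W(C)=\operatorname{Vol}(C)\,w(C).$$

We call $W(C)$ the *weight* of $C$. For a unit square $D$, let $q_D(t)$ be the total weight of the cells meeting $D$. This is nonincreasing in $t$ and at most $4R^2$. If $C(z)$ denotes the cell containing $z$, then

$$\int_D\operatorname{Vol}(C(z))\,dz\le q_D(t). \tag{2}$$

**Lemma 2.** *There is a polylogarithmic $K\ge4R^2$ with the following property. Suppose that at a time $t\le e^L$ all cells meeting $D$ are thin and $q=q_D(t)\ge e^{-2L}$. Given the past, those of these cells that are hit in the next $\lceil K/q\rceil$ steps have expected total weight at least $q/K$.*

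*Proof.* **Step 1: an aligned family.** Discard cells of weight below $e^{-4L}$. There are at most $e^L+1$ cells, so this loses at most $q/2$. The remaining cells have volume and side lengths at least $e^{-5L}$. By symmetry, assume that cells with $h\le\ell$ carry at least half of the remaining weight, and keep only these.

Write $v=\operatorname{Vol}(C)$ and $u=\min(\ell,1)\min(h,1)$, so that $u\le w\le4R^2u$. We can choose cells $C_1,\dots,C_m$ with

$$Q:=\sum_i v_iu_i\ge \frac{cq}{R^3\log L}$$

that satisfy one of two conditions.

- **Short case.** All owners lie in one unit square.
- **Long case.** All widths exceed $12$, and the owners' $y$-coordinates lie in one unit interval $I$. Some number $x_0$ lies in the middle third of every horizontal side, and all owners lie on the same side of $x_0$.

To see this, note that cells of width at most $12$ have their owners in $O(1)$ unit squares. For the other cells, there are $O(R)$ choices of $I$ and $O(\log L)$ width classes $[2^j,2^{j+1})$. In class $j$, each middle third contains a multiple of $2^j/3$. Only $O(1)$ multiples can occur, because every cell meets $D$.

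Restart the clock at zero, and put

$$\tau_0=\lceil (R\log L)/Q\rceil,\qquad n=\lceil2\log_2L\rceil+1,\qquad \tau=n\tau_0.$$

Since $Q\le1$, the product $\tau q$ is polylogarithmic. In particular, $\tau\le e^{3L}$. Regard each $C_i$ as a fixed rectangle, and set

$$\Lambda_i=\sum_{s<\tau}\int_{C_i}\rho_s,\qquad \Lambda_*=\tfrac1{32}\exp(-b\,10^b).$$

Call $i$ *quiet* if $C_i$ is not hit by time $\tau$ and $\Lambda_i\le\Lambda_*$. Let $U$ be the set of quiet indices.

Summing over the time of the first hit gives $P(C_i\text{ hit})\ge E[\Lambda_i;\ C_i\text{ not hit}]$. Hence

$$P(i\notin U)\le(1+1/\Lambda_*)\,P(C_i\text{ hit}).$$

It therefore suffices to prove that, with probability at least $1/2$,

$$\sum_{i\in U}v_iu_i\le Q/2. \tag{3}$$

In the short case, the quiet owners hold volume $V=\sum_{j\in U}v_j$ throughout. By (R1), $\Lambda_i\ge c\tau Vu_i$. The left side of (3) is then $O(1/\tau)=o(Q)$.

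For the long case, assume that the owners lie to the left of $x_0$; the other side is treated in the same way. Number the cells so that the owners' $x$-coordinates satisfy $x_0\ge x_1\ge x_2\ge\cdots$. Here $u_i=\min(h_i,1)$, and $u_i/L^2\le v_i\le u_i$.

**Step 2: sources and targets.** Let $I^+$ be $I$ extended by $1$ at both ends. Put $G_k=[x_k,x_0+1]\times I^+$, and let $M_k(s)$ be the total volume owned at time $s$ by nodes in $G_k$.

In the vertical side of $C_i$, choose an interval of length $u_i$ containing the owner's $y$-coordinate, and let $I_i$ be its middle third. For $i\ge k$, the *target* $T_{ik}=[x_k,x_0+1]\times I_i$ lies in $C_i\cap G_k$. Every point of $G_k$ is within distance $3$ of all points in some part of $T_{ik}$ of area $u_i/3$. So (R1) gives

$$\int_{T_{ik}}\rho_s\ge c\,u_iM_k(s). \tag{4}$$

If the first hit of $C_i$ lands in $T_{ik}$, the new node receives volume at least $v_i/(3R)$. Indeed, a vertical cut gives it everything to the right of $x_0+1$, which is at least a quarter of $C_i$. A horizontal cut gives it height at least $u_i/3\ge h_i/(3R)$.

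Let $V_k=\sum_{j\in U,\,j\le k}v_j$. Then $M_k(s)\ge V_k$ for all $s\le\tau$, so (4) yields

$$u_kV_k=O(1/\tau)\qquad\text{for }k\in U. \tag{5}$$

On its own, (5) loses a factor of $L$ when summed using (F2). We remove this loss by showing that $M_k$ grows exponentially.

**Step 3: captured volume survives.** The *type* of $C_i$ consists of $\lfloor\log_2h_i\rfloor$ and its four edge coordinates, rounded down to multiples of $L^{-b}$. There are at most $L^\gamma$ types, where $\gamma=4b+6$.

The coordinatewise affine map between two rectangles of the same type moves points by at most $L^{-b}$ and has Jacobian at most $4$. By (R3) with $\eta=e^{-10L}$, two such rectangles satisfy

$$\Lambda_i\le4\exp(b\,10^b)\,(\Lambda_j+\tau\eta L^2).$$

Call a type *quiet* if it contains a quiet index. Every index of a quiet type then has $\Lambda_i\le1/4$.

Put $\mu=\tau^{-1/2}$, and divide time into $n$ windows of length $\tau_0$. Fix an index $k$, a type, and a window. Among the indices $i\ge k$ of this type with $v_i\le\mu$, call $i$ *captured* if the first hit of $C_i$ occurs in this window and lands in $T_{ik}$. Call it *lost* if it is captured and a second new node lands in $C_i$ by time $\tau$.

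Let $X$ and $X'$ be the sums of $v_i$ over the captured and the lost indices. Both have adapted increments in $[0,\mu]$. Let $Y$ and $Y'$ be the corresponding sums of conditional means.

There are $e^{O(L)}$ choices of index, type, and window. So with probability at least $1/2$, (F1) holds for all of these sums at once. We work on this event, and the rest of the proof is deterministic.

For a quiet type, $Y'\le\sum_{i\text{ captured}}v_i\Lambda_i\le X/4$. Thus $X'\le X/2+L^2\mu$, and

$$X-X'\ge Y/4-2L^2\mu. \tag{6}$$

**Step 4: amplification.** Suppose that (3) fails. We first remove the quiet indices for which $V_k$ is small.

- Those with $V_k\le\mu/L$ contribute at most $L^2\sum v_k^2\le\mu^2=1/\tau$ to (3).
- Those with $\mu/L<V_k\le L^{\gamma+3}\mu$ contribute $O(\log L)/\tau$, by (5) and (F2).

Both contributions are $o(Q)$. By (5), each remaining quiet index has $v_k\le u_k\le\mu$, and so contributes at most $1/\tau=o(Q)$. We can therefore split the remaining quiet indices into an initial segment $U_1$ and a final segment $U_2$, each contributing at least $Q/10$.

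Fix $k\in U_1$. Suppose $M_k(s)\ge M$ throughout some window, where $M\ge V_k$. Every $i\in U_2$ has $i>k$, has $v_i\le\mu$, and is never hit. By (4), the sum of $Y$ over the quiet types is therefore at least

$$cM\tau_0\sum_{i\in U_2}v_iu_i\ge cMR\log L.$$

Each index that is captured and not lost leaves a node in $G_k$ with volume at least $v_i/(3R)$ until time $\tau$. Summing (6) over the quiet types, we find that from the end of the window onward,

$$M_k(s)\ge\frac{cMR\log L-2L^{\gamma+2}\mu}{3R}\ge2M.$$

The last inequality uses $M\ge V_k>L^{\gamma+3}\mu$.

By induction, $M_k(s)\ge2^{n-1}V_k\ge L^2V_k$ throughout the last window. Now (4) with $i=k$ gives $\Lambda_*\ge c\,u_kL^2V_k\tau_0$. Since $e^{-5L}\le V_k\le1$, (F2) yields

$$\frac Q{10}\le\sum_{k\in U_1}v_ku_k\le\frac{O(1)}{L^2\tau_0}\sum_{k\in U}\frac{v_k}{V_k}=O\!\left(\frac QL\right).$$

This contradiction proves (3). ∎

### A.4 Decay of the available volume

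Let $\Delta(x,y)=(|x-y|-\varepsilon L/2)_+$. Call a unit square *outer* if it meets $\{\Delta>0\}$. On the event of Lemma 1, outer squares meet only thin cells from time $t_0$ onward.

**Lemma 3.** *There is a polylogarithmic $K_2\ge R$ such that w.h.p., for every outer square $D$ and all $t_0\le t\le e^L$,*

$$q_D(t)\le \frac{K_2}{1+t-t_0}.$$

*Proof.* Call a thin cell *ripe* if its next cut divides a side at most twice as long as its shorter side.

**Hits on ripe cells.** Let $C$ be ripe. Let $s$ be its shorter side, and let $h\le2s$ be the side to be divided. Put $\eta_C=w(C)/L^3\ge s^2/L^3$.

By (R3), the Lipschitz constant of $\log(\rho_t+\eta_C)$, multiplied by $h$, is at most $2bs\log^b(L^3/s^2)$. This is at most a polylogarithmic $B\ge2$, uniformly in $0<s\le R$. So $\rho_t+\eta_C$ varies by at most a factor $e$ over distance $h/B$.

Let $\zeta=1/(6B)$. The two zones of width $\zeta h$ at the ends of the divided side carry at most a fraction $e\zeta B<1/2$ of $\int_C(\rho_t+\eta_C)$. Write $p_C=\int_C\rho_t$. A hit outside these zones then has probability at least $(p_C-\eta_C|C|)/2$.

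Such a hit cuts the side at a fraction $a\in[\zeta/2,1-\zeta/2]$. Since $h\le2R$, the pieces have total weight

$$\big(a^2+(1-a)^2\big)W(C)\le(1-\zeta/2)W(C).$$

**Hits on unripe cells.** When an unripe cell is hit, its larger piece has weight at least $W(C)/4$. With probability at least $1/2$ this piece is assigned the other axis, which makes it ripe.

**A potential.** Let $\theta=\zeta/8$. Define $\tilde q_D$ like $q_D$, but multiply the weight of each unripe cell by $1+\theta$.

In one step, a ripe cell contributes at least $W(C)(\theta p_C-\eta_C|C|)$ to the expected decrease of $\tilde q_D$, even if both its pieces are unripe. An unripe cell contributes at least $\theta W(C)p_C/8$. Dropping pieces that miss $D$ only adds to the decrease. Since $\eta_C|C|=W(C)/L$,

$$E[\tilde q_D(t)-\tilde q_D(t+1)\mid\text{past}]\ge\frac\theta8\sum_{C\text{ meets }D}W(C)p_C-\frac{q_D(t)^2}{L}.$$

Sum this over an *epoch* of $\lceil K/q\rceil\le2K/q$ steps, where $q$ is the value of $q_D$ at its start. By Lemma 2, the expected decrease is at least $\theta q/(8K)-2Kq/L$. So an epoch multiplies $\tilde q_D$ by at most $1-1/K_1$ in expectation, where $K_1=\lceil32K/\theta\rceil$.

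**Iteration.** Start from a value $q\ge e^{-L}$, and run epochs until $q_D\le q/2$ or time $e^L$ is passed. By Markov's inequality, more than $K_1r$ epochs are needed with probability at most $4e^{-r}$. Otherwise the halving takes at most $4KK_1r/q$ steps.

There are at most $L^2$ squares, each with at most $2L$ halvings before $q_D<e^{-L}$. So w.h.p. every halving after $t_0$ meets this bound. Summing the geometric series of their durations gives either $q_D(t)<e^{-L}$ or $t-t_0\le8KK_1r/q_D(t)$. Together with $q_D\le4R^2$, this proves the lemma. ∎

### A.5 Confinement to the diagonal

*Proof of Theorem 1(b).* Let $N=\exp(L/\log^\kappa L)$ and $\beta=1/(4b)$. Define

$$\Phi_t=\sum_C\operatorname{Vol}(C)\,e^{\beta\Delta(z_C)},\qquad\Phi_0=1.$$

A new node at $z$ increases $\Phi$ by at most $\operatorname{Vol}(C(z))(e^{\beta\Delta(z)}-1)$. This vanishes unless $\Delta(z)>0$. Since $\Delta$ is $2$-Lipschitz, (R2) gives

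$$\phi(z-z_C)\,e^{\beta\Delta(z)}\le b\,e^{\beta\Delta(z_C)}e^{-|z-z_C|/(2b)}. \tag{7}$$

Let $\mathcal G_t$ be the event that no conclusion of Lemma 1 or Lemma 3 has been violated by time $t$. Put $\bar q_t=R/L$ for $t<t_0$, and $\bar q_t=K_2/(1+t-t_0)$ afterward.

Before $t_0$, a node with $\Delta>0$ either hits a thin cell or causes a violation. After $t_0$, we apply (2) on each outer square. In both cases, summing (7) over unit squares gives

$$E[\Phi_{t+1}\mathbf 1_{\mathcal G_{t+1}}\mid\text{past}]\le(1+O(\bar q_t))\,\Phi_t\mathbf 1_{\mathcal G_t}.$$

Dividing by the product of these factors yields a supermartingale. For $t\le N$, we have $\sum_{s<t}\bar q_s=O(K_2\log N)$ on $\mathcal G_t$. Hence, for $\kappa$ large enough,

$$E[\Phi_t;\mathcal G_t]\le\exp(O(K_2\log N))=e^{o(L)}.$$

By (7), step $t+1$ proposes a point with $\Delta\ge\varepsilon L/2$ with conditional probability $O(\Phi_te^{-\beta\varepsilon L/2})$. The probability that this happens within $N$ steps is at most $o(1)+Ne^{o(L)-\beta\varepsilon L/2}=o(1)$. ∎

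### A.6 The matching upper bound

*Proof of Theorem 1(c).* At each step, replace the proposal by a uniform point of $S$ with probability $e^{-L^2}$. Over $e^{O(L\log L)}$ steps this changes the law of the process by $o(1)$.

By (R3), the logarithm of the proposal density is now $L^{O(1)}$-Lipschitz on $S$. So there is an integer $B=L^{O(1)}$ such that a proposal conditioned to land in any given rectangle has density at most $B$ times the uniform density on that rectangle. Put

$$G=L^{15}B^3,\qquad T=G^{2L+2},\qquad\sigma=\frac1{L^4BT},\qquad\chi=\frac1{L^7B^2}.$$

Call a node *good* if its cell has area at least $\chi\sigma$ at time $T$. Condition on the past and on a node being born in a given unit square. That node is good unless one of four events occurs.

1. It lands in a cell of area at most $\sigma$. This has probability at most $BT\sigma$.
2. It lands within a fraction $\chi$ of an edge of that cell. These edge zones have total area at most $4\chi L^2$, so this has probability at most $4\chi L^2B$.
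3. Its cell is later hit while having area at most $\sigma$. This has probability at most $TB\sigma$.
4. While its cell has area above $\sigma$, a hit leaves it less than a fraction $\chi$ of the cell. The new point must then be within a fraction $2\chi$ of the owner in the cut coordinate, which has probability at most $4\chi B$ per hit. Each hit removes a fraction at least $1/(4B)$ with probability at least $1/2$. So the expected number of relevant hits is $O(B\log(L^2/\sigma))=O(BL\log L)$.

Each event has probability at most $L^{-4}$. Put $n_j=G^{2L+1-j}$ for $0\le j\le2L$. By Markov's inequality and a union bound, w.h.p., for every square and every $j$, at most $n_j/2$ of the first $n_j$ nodes born in that square fail to be good.

Divide the $T$ steps into periods $0,\dots,2L$, each of length at least $T/(3L)$. Every proposal lands in $S$ with probability at least $c$. So w.h.p. some square receives at least $cT/L^3\ge n_0$ nodes in period $0$.

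Suppose a square has received $n_j$ nodes by the end of period $j$. They own volume at least $n_j\chi\sigma/(2L^2)$ until time $T$. By (R1), the conditional probabilities of a birth in a given adjacent square, summed over period $j+1$, are at least

$$c\,n_jT\chi\sigma/L^3=cL\,n_{j+1}.$$

Apply (F1) to the number of births in every square and period. W.h.p. the adjacent square then receives at least $n_{j+1}$ nodes. Any two squares are joined by at most $2L$ such moves, so every square is reached by time $T=e^{O(L\log L)}$. ∎
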